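\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}

\newcommand{\off}{\mathrm{off}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\sn}[1]{[\![#1]\!]}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\Z}{\mathbb Z}

\title{Convex data-driven moving horizon estimation with optimal outlier tolerance for linear discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

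\begin{document}
\maketitle

\begin{abstract}
This paper studies the computational cost of state estimation for linear systems whose measurements contain at most $n_o$ outliers of arbitrary magnitude in every $L$ consecutive samples. We propose a data-driven moving horizon estimator that solves one semidefinite program per step. Whenever any estimator at all can converge, the proposed one is globally exponentially stable up to a noise term. This requires bounded noise, a long enough horizon, and sufficiently accurate offline data, together with bounded trajectories if those data are noisy. The relaxation has order $2n_oP+1$ whatever the state dimension, where $P$ is the longest period of a cycle of non-stable eigenvalues and equals one for generic systems. In particular, every detectable system with $P=1$ tolerates $n_o$ outliers in every $2n_o+1$ samples. For fixed $n_o$ and $P$ and rational data, a step takes time polynomial in the input length and the horizon. If $P$ is unrestricted, estimation is NP-hard under randomized reductions, even when there is only one outlier in three samples and the state is uniquely determined.
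\end{abstract}

\section{Introduction}

Feedback control and process monitoring depend on estimates of states that are not measured. Moving horizon estimation (MHE) obtains these estimates by fitting a trajectory to recent measurements~\cite{rao}. Through Willems' fundamental lemma~\cite{willems}, the candidate trajectories can be generated from recorded data instead of a model~\cite{wolff}. For linear systems with bounded noise, the resulting estimators are both convex and globally stable.

With outliers, it is difficult to keep these two properties. Yao, Huang, Li, and Yin~\cite{yao} recently analyzed a data-driven MHE with a truncated-quadratic loss, assuming at most $n_o$ outliers in each window of $L$ samples. They bounded the estimation error independently of the outlier magnitudes. Their guarantee is local, needs a window that is long relative to $n_o$, and applies to the global minimizer of a nonconvex problem. We ask whether a convex estimator can be globally stable under this outlier model, and how much outlier tolerance it must give up.

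Most methods with guarantees for worst-case outlier locations belong to one of two groups. The first searches over the possible locations, as in~\cite{alessandri}. A single-output system of order $n$ needs $n$ samples to reveal its state, and these admit at least $2^{\lfloor n/L\rfloor}$ outlier patterns. Exhaustive search is therefore exponential in $n$ already for $n_o=1$ and $L=3$. The second group minimizes a convex loss of the residuals, such as the $\ell_1$-norm~\cite{fawzi,chang,kircher}. These methods are efficient, but they need conditions stronger than uniqueness of the state; Section~\ref{sec:case} gives an example.

More is known under other outlier models. If a fixed set of sensors is attacked, reconstruction is NP-hard in general, and takes polynomial time for sparse-observable systems with one-dimensional eigenspaces~\cite{mao}. A changing set of attacked sensors is handled in~\cite{li}, under additional assumptions, by fusing and resetting local observers. For randomly timed outliers and uniformly stable systems, a sum-of-squares filter tolerates outlier rates below one half~\cite{chen}.

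In this paper, we show that convexity costs no outlier tolerance. Any $n_o+1$ residuals from one window include a clean one, so their product vanishes at the true state when there is no noise. Products of this kind are used in hybrid system identification~\cite{vidal,ozay} and in learning with structured noise~\cite{arora}. We impose a noise-tolerant version of them in a moment relaxation~\cite{lasserre}. The new point is that the linear dynamics make the relaxation effective at a low order, for every admissible outlier sequence. Our contributions are the following.
\begin{enumerate}
\item We give a convex data-driven MHE of order $2n_oP+1$, where $P$ bounds the periods of the relevant eigenvalue cycles. With a long enough horizon and an accurate enough predictor, it is globally exponentially stable up to a noise term, under a condition that every convergent estimator needs (Theorem~\ref{thm:stab}).
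\item For fixed $n_o$ and $P$ and rational data, we prove that the logarithm of its noise gain and its running time are polynomial in the input length and the horizon (Theorem~\ref{thm:poly}).
\item We prove that, unless $\mathrm{NP}=\mathrm{RP}$, no estimator achieves this for unrestricted $P$, even with $n_o=1$ and $L=3$ (Theorem~\ref{thm:hard}).
\end{enumerate}

Section~\ref{sec:pre} states the problem. Section~\ref{sec:mhe} develops the estimator and analyzes its stability and complexity. Section~\ref{sec:case} works through two examples, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Preliminaries and problem formulation}
\label{sec:pre}

\subsection{Notation}

The integers from $a$ to $b$ form the set $\Z_{[a,b]}$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $M^\dagger$ for the pseudoinverse, and $M^{\otimes m}$ for the $m$-th Kronecker power. The matrix $A^T$ is always the $T$-th power of $A$. We write $x_{[a,b]}$ for the stack of $x_a,\dots,x_b$, and $H_T(x_{[a,b]})$ for the Hankel matrix with columns $x_{[t,t+T-1]}$, $t\in\Z_{[a,b-T+1]}$.

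\subsection{Linear system and its eigenvalue cycles}

The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with state $x_k\in\mathbb R^n$, known input $u_k$, and disturbance $w_k$. The output is divided into $q$ channels $y_k^i=C_ix_k+D_iu_k$, each of which may be vector-valued.

Fix a desired convergence rate $\rho\in(0,1]$; for stability alone, take $\rho=1$. An eigenvalue $\lambda$ of $A$ is \emph{dominant} if $|\lambda|\ge\rho$. Let $\Pi$ be the spectral projector of $A$ associated with the non-dominant eigenvalues. The following notion comes from intermittent Kalman filtering~\cite{park}.

\begin{defn}
Two nonzero eigenvalues of $A$ belong to the same \emph{cycle} if their ratio is a root of unity. The \emph{period} of a cycle $c$ is the least $p\ge1$ such that $\lambda^p$ is the same for all $\lambda\in c$. The eigenvectors of the eigenvalues in $c$ span a subspace $U_c\subseteq\mathbb C^n$.
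\end{defn}

Throughout, $P\ge1$ is an upper bound on the periods of the dominant cycles. One may take $P=1$ for generic $A$, for every $A$ with nonnegative real eigenvalues, and for any sampled continuous-time system outside a countable set of sampling periods. Repeated eigenvalues and Jordan blocks are allowed.

\subsection{Problem formulation}

We use the two-phase setting of~\cite{wolff,yao}. Unlike in~\cite{yao}, the estimation horizon $T$ may exceed the window length $L$.

\textbf{Offline phase:} A trajectory of~\eqref{eq:sys} with $w=0$ is recorded. The data are $u^\off_{[0,N^\off-1]}$, $\tilde y^\off_{[0,N^\off-1]}$, and $\tilde x^\off_{[0,N^\off]}$. Each recorded state and output has an error of norm at most $\bar\epsilon^\off$.

\begin{assum}\label{as:pe}
The noise-free matrix
$\begin{bmatrix}H_T(u^\off_{[0,N^\off-1]})\\ H_1(x^\off_{[0,N^\off-T]})\end{bmatrix}$
has full row rank.
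\end{assum}

This holds if $(A,B)$ is controllable and the offline input is persistently exciting of order $T+n$~\cite{willems}.

\textbf{Online phase:} The estimator receives $u_k$ and
\[
\tilde y_k^i=y_k^i+\epsilon_k^i+o_k^i,\qquad i\in\Z_{[1,q]},
\]
where $\|\epsilon_k^i\|\le\bar\epsilon$ and $\|w_k\|\le\bar w$. A measurement with $o_k^i=0$ is called \emph{clean}. Given integers $L,n_o\ge1$, the outliers are restricted only in number.

\begin{assum}\label{as:out}
For every $k\ge0$, at most $n_o$ pairs $(t,i)$ with $t\in\Z_{[k,k+L-1]}$ have $o_t^i\ne0$.
\end{assum}

The case $q=1$ is the outlier model of~\cite{yao}. The case $L=1$ describes an attacker who chooses a new set of $n_o$ sensors at every step.

\begin{prob}
Construct a convex estimator whose error, from any initial guess, decays exponentially to a level proportional to the noise and independent of the outliers. It should do so for every pair $(L,n_o)$ for which estimation is possible.
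\end{prob}

\section{Convex outlier-resilient data-driven MHE}
\label{sec:mhe}

\subsection{Formulation of the convex MHE}

Consider a time $k\ge T$ and put $l=k-T$. For a candidate $z\in\mathbb R^n$ for $x_l$, define
\begin{equation}\label{eq:pred}
\begin{gathered}
g(z)=\begin{bmatrix}H_T(u^\off_{[0,N^\off-1]})\\ H_1(\tilde x^\off_{[0,N^\off-T]})\end{bmatrix}^\dagger
\begin{bmatrix}u_{[l,k-1]}\\ z\end{bmatrix},\\
\sigma(z)=\tilde y_{[l,k-1]}-H_T(\tilde y^\off_{[0,N^\off-1]})g(z),\qquad
F(z)=H_1(\tilde x^\off_{[T,N^\off]})g(z).
\end{gathered}
\end{equation}
Thus $\sigma$ collects the output residuals and $F$ predicts $x_k$. For $j=(t,i)\in\Z_{[0,T-1]}\times\Z_{[1,q]}$, let $\sigma_j$ be the residual of $\tilde y^i_{l+t}$, and write $o_j=o^i_{l+t}$ and $G_j=C_iA^t$. The analysis uses only the following property of the affine maps $\sigma$ and $F$.

\begin{defn}
The predictor $(\sigma,F)$ is \emph{$(\varepsilon,\nu)$-accurate} if, with $d=z-x_l$,
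\begin{equation}\label{eq:acc}
\sigma_j=o_j+r_j-(G_j+E_j)d,\qquad F=x_k+r_F+(A^T+E_F)d,
\end{equation}
where $\|r_j\|,\|r_F\|\le\varepsilon/2$ and $\|E_j\|,\|E_F\|\le\nu$ for all $j$.
\end{defn}

Under Assumption~\ref{as:pe}, noise-free offline data in~\eqref{eq:pred} reproduce the exact $T$-step response. The pseudoinverse is Lipschitz near a matrix of full row rank. Hence, if $\bar\epsilon^\off$ is small enough and $\|x_t\|,\|u_t\|\le R$ online, then~\eqref{eq:pred} is $(\varepsilon,\nu)$-accurate for
\begin{equation}\label{eq:eps}
\nu=\kappa_0\bar\epsilon^\off,\qquad \varepsilon\ge\kappa_0(\bar\epsilon+\bar w+R\bar\epsilon^\off).
\end{equation}
Here $\kappa_0$ depends only on the system, $T$, and the noise-free offline trajectory. With exact offline data, or with a predictor built from a known model, $\nu=0$ and no bound $R$ is needed.

Let $\mathcal S$ consist of all sets of $n_o+1$ indices $j$ whose times differ by at most $L-1$. For $S\in\mathcal S$, define
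\[
\psi_S(z)=\varepsilon^2\sum_{j\in S}\ \prod_{j'\in S\setminus\{j\}}\|\sigma_{j'}(z)\|^2-\prod_{j\in S}\|\sigma_j(z)\|^2 .
\]
This polynomial is nonnegative as soon as one residual in $S$ has norm at most $\varepsilon$, however large the others are. Set
\[
m=2n_oP+1 .
\]
The convex MHE optimizes over linear functionals $\Lambda$ on the real polynomials in $z$ of degree at most $2m$:
\begin{subequations}\label{eq:mhe}
\begin{align}
\min_\Lambda\quad&\Lambda\bigl(\|z-\bar x_l\|^{2m}\bigr)\label{eq:obj}\\
\text{s.t.}\quad&\Lambda(1)=1,\quad\Lambda(f^2)\ge0\quad\text{whenever }\deg f\le m,\label{eq:psd}\\
&\Lambda(f^2\psi_S)\ge0\quad\text{whenever }S\in\mathcal S,\ \deg f\le m-n_o-1.\label{eq:loc}
\end{align}
\end{subequations}
A feasible $\Lambda$ is \emph{admissible} if its cost exceeds the minimum by at most $\varepsilon^{2m}$. The state estimate is $\bar x_k=\Lambda(F)$ for any admissible $\Lambda$. The initial estimates $\bar x_0,\dots,\bar x_{T-1}$ are arbitrary.

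\begin{rem}
The unknowns in~\eqref{eq:mhe} are the $\binom{n+2m}{2m}$ values of $\Lambda$ on monomials. The cost is linear in them, and the constraints are one normalization and $1+|\mathcal S|$ linear matrix inequalities. So~\eqref{eq:mhe} is a semidefinite program. Setting it up does not require the eigenvalues or eigenvectors of $A$.
\end{rem}

\subsection{Stability analysis for the convex MHE}

For $v\in\mathbb C^n$, let $\wt(v)$ be the number of indices $j\in\Z_{[0,L-1]}\times\Z_{[1,q]}$ with $G_jv\ne0$.

\begin{assum}\label{as:red}
For every dominant cycle $c$ and every nonzero $v\in U_c$, there is $r\in\Z_{[0,P-1]}$ with $\wt(A^rv)\ge2n_o+1$.
\end{assum}

The usual two-trajectory argument from error correction (see, e.g.,~\cite{fawzi}) shows that no method can do without this assumption.

\begin{prop}\label{prop:nec}
Suppose that Assumption~\ref{as:red} fails. Then, even with a known model and no noise, no estimator achieves $\rho^{-k}\|x_k-\bar x_k\|\to0$ for all initial states and all outliers satisfying Assumption~\ref{as:out}.
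\end{prop}

The proof is in Appendix~\ref{app:nec}. To prove sufficiency, we lift the system. Let $\cA=A^{\otimes m}$, and let $\Sym$ be the orthogonal projector onto the symmetric tensors in $(\mathbb C^n)^{\otimes m}$. Its rank is
\[
N=\binom{n+m-1}{m}.
\]
Let $\cG$ be the stack of the matrices
\[
\bigl(G_{j_1}\otimes\dots\otimes G_{j_{2n_o+1}}\otimes I^{\otimes(m-2n_o-1)}\bigr)\Sym
\]
over all sets of $2n_o+1$ distinct indices in $\Z_{[0,L-1]}\times\Z_{[1,q]}$. Let $\cO$ be the stack of $\cG,\cG\cA,\dots,\cG\cA^{N-1}$.

Given $\Lambda$ satisfying~\eqref{eq:psd}, and a vector $f$ of complex polynomials in the real variable $z$, write
\[
|f|_\Lambda=\Lambda(\|f\|^2)^{1/2}\quad(\deg f\le m),\qquad
\sn{f}=|f^{\otimes m}|_\Lambda^{1/m}\quad(\deg f\le1).
\]
Products of eigenvalues can coincide, so $\cO$ need not be injective on symmetric tensors. The next proposition shows that positivity of $\Lambda$ makes up for this.

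\begin{prop}\label{prop:key}
Suppose that Assumption~\ref{as:red} holds. For every $\delta>0$ there is $\kappa(\delta)$ such that, for every $\Lambda$ satisfying~\eqref{eq:psd} and every $d=z-z_0$ with $z_0\in\mathbb R^n$,
\begin{equation}\label{eq:key}
\sn{(I-\Pi)d}\le\delta\sn{d}+\kappa(\delta)\,|\cO d^{\otimes m}|_\Lambda^{1/m}.
\end{equation}
\end{prop}

The proof is in Appendix~\ref{app:key}. The constraints~\eqref{eq:loc} control the last term of~\eqref{eq:key}, which gives a contraction over one horizon.

\begin{thm}\label{thm:stab}
Suppose that Assumptions~\ref{as:out} and~\ref{as:red} hold and that
\begin{equation}\label{eq:hor}
T\ge N+L-1,\qquad\|A^T\Pi\|\le\rho^T/8 .
\end{equation}
There is $\gamma\ge1$, depending only on $A,C_1,\dots,C_q,L,n_o,P,\rho$, and $T$, with the following property. If the predictor is $(\varepsilon,\nu)$-accurate with $\varepsilon\ge0$ and $\nu\le1/\gamma$, then~\eqref{eq:mhe} has a minimizer, and every admissible $\Lambda$ gives
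\begin{equation}\label{eq:step}
\|x_k-\bar x_k\|\le\tfrac12\rho^T\|x_{k-T}-\bar x_{k-T}\|+\gamma\varepsilon .
\end{equation}
If all eigenvalues are dominant, then $\|x_k-\bar x_k\|\le\gamma\varepsilon$ regardless of the prior.
\end{thm}

The proof is in Appendix~\ref{app:stab}. Condition~\eqref{eq:hor} holds for all large $T$, and for $T=N+L-1$ when $\Pi=0$. Iterating~\eqref{eq:step} yields global stability.

\begin{cor}\label{cor:ges}
If the hypotheses of Theorem~\ref{thm:stab} hold at every $k\ge T$ with the same $\varepsilon$, then
\[
\|x_k-\bar x_k\|\le\Bigl(\frac{\rho^T}{2}\Bigr)^{\lfloor k/T\rfloor}\max_{0\le t<T}\|x_t-\bar x_t\|+2\gamma\varepsilon,\qquad k\ge0 .
\]
\end{cor}

By~\eqref{eq:eps}, the corollary applies to the predictor~\eqref{eq:pred} along bounded trajectories once the offline noise is small enough. Without noise, one can take $\varepsilon=\nu=0$. Proposition~\ref{prop:nec} and Corollary~\ref{cor:ges} then show that if any estimator converges faster than $\rho^k$, so does the convex MHE.

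\begin{rem}
Let $P=1$ and $\rho=1$. For $q=1$, Assumption~\ref{as:red} holds whenever $(A,C)$ is detectable and $L\ge2n_o+1$. For instance, order $m=3$ handles one outlier in every three samples in any state dimension. For $L=1$, the assumption says that the system stays detectable after the removal of any $2n_o$ sensors. That much redundancy is needed even against a fixed set of attacked sensors.
\end{rem}

\subsection{Complexity analysis}

A moment relaxation of fixed order may need exponentially many bits of precision~\cite{odonnell}. The size of~\eqref{eq:mhe} therefore does not by itself imply efficiency, and a bound on $\gamma$ is also needed.

\begin{thm}\label{thm:poly}
Fix $n_o$ and $P$. In the setting of Theorem~\ref{thm:stab}, let $A$, $C$, and $\rho$ be rational, and let $\beta$ be their total binary length plus $T$.
\begin{enumerate}
\item[(i)] One can take $\gamma\le2^{\poly(\beta)}$.
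\item[(ii)] Suppose that $\varepsilon>0$, $\bar x_l$, and the coefficients of the predictor are rational, and that a rational bound $R\ge\|x_l\|$ is given. Then an admissible $\Lambda$ can be computed in time polynomial in $\beta$ and the binary length of these numbers.
\end{enumerate}
The polynomials depend only on $n_o$ and $P$.
\end{thm}

The proof is in Appendix~\ref{app:poly}. In particular, if $\Pi=0$ and there is no noise, the state can be recovered to any prescribed number of bits in time polynomial in that number, the input length, and $L$. The restriction on $P$ is essential for this conclusion.

\begin{thm}\label{thm:hard}
Let $q=1$, $L=3$, $n_o=1$, and $\rho=1$, with no input and no noise. Consider rational systems with vector output in which $A$ is a permutation matrix and Assumptions~\ref{as:out} and~\ref{as:red} hold, with $P$ unrestricted. An algorithm receives $(A,C)$, access to all measurements, and a bound $\beta$ on the binary lengths of $A$, $C$, $x_0$, and each measurement. If it always returns, in time polynomial in $\beta$, some $k$ and a vector $\bar x_k$ with $\|x_k-\bar x_k\|<1/2$, then $\mathrm{NP}=\mathrm{RP}$.
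\end{thm}

The proof is in Appendix~\ref{app:hard}. Decoding binary linear codes within the uniqueness radius was recently shown to be NP-hard under randomized reductions~\cite{kudria}. There the number of errors in a block grows with the input, whereas here each window contains at most one.

\begin{rem}
These results concern convexity and polynomial-time solvability, not numerical efficiency. The programs grow quickly with $n_oP$. The gain $\gamma$ may be exponentially large, and the permitted offline noise correspondingly small. We do not claim that $\gamma$, the horizon, or the order $m$ is the smallest possible.
\end{rem}

\section{Case study}
\label{sec:case}

Both examples are analytical and have $q=1$ and $n_o=1$.

The four-tank model in~\cite{wolff,yao} is observable and has eigenvalues $0.918$, $0.921$, $0.924$, and $0.937$. With $\rho=0.9$, we have $\Pi=0$ and $P=1$, and Assumption~\ref{as:red} holds for $L=3$. Then $m=3$, $N=20$, and $T=22$. Problem~\eqref{eq:mhe} has one matrix inequality of size $35$ and $41$ of size $5$. For a sufficiently accurate predictor, the error is at most $\gamma\varepsilon$ for all $k\ge22$ and every initial guess, even if every third sample is an outlier.

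The second example separates~\eqref{eq:mhe} from $\ell_1$ fitting. Let $L\ge3$, and choose $\vartheta$ with $\vartheta/\pi$ irrational and $|\vartheta-2\pi/L|<\pi/L^2$. Let $A$ be block diagonal, with a scalar block $1$ and the planar rotations through $\vartheta,2\vartheta,\dots,4L\vartheta$. Let $C$ add the first coordinates of all blocks. This system is observable and has $P=1$, so Theorem~\ref{thm:stab} applies. Its outputs are the sequences $f(t\vartheta)$, where $f$ is any real trigonometric polynomial of degree at most $4L$.

Now consider minimizing $\sum_ta_t|\sigma_t(z)|$ over $z$, for any horizon and any fixed weights $a_t\ge0$, not all zero. The Fej\'er kernel $f\ge0$ of degree $4L$ has mean one and satisfies $f(\alpha)\le\pi^2/((4L+1)\alpha^2)$ for $|\alpha|\le\pi$. At most a fraction $2L/(4L+1)<1/2$ of its mass therefore lies outside the arc $|\alpha|\le\pi/(2L)$. Averaging over shifts gives an $\alpha_0$ such that
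\[
\sum_{t\in\mathcal T}a_tf(t\vartheta+\alpha_0)>\sum_{t\notin\mathcal T}a_tf(t\vartheta+\alpha_0),
\]
where $\mathcal T$ is the set of times at which $t\vartheta+\alpha_0$ lies in the arc modulo $2\pi$. By the choice of $\vartheta$, these times are at least $L$ apart. Take the true state to be zero and add the outliers $sf(t\vartheta+\alpha_0)$, $s>0$, on $\mathcal T$. The false trajectory $sf(t\vartheta+\alpha_0)$ then has a lower cost than the true one. By homogeneity, the error of every minimizer grows at least linearly in $s$.

\section{Conclusion}
\label{sec:con}

Under a sliding-window bound on the number of outliers, a convex data-driven MHE with a sufficiently accurate predictor is globally exponentially stable, up to a noise term, whenever estimation is possible. For fixed outlier count and cycle period, its running time is polynomial in the input length and the horizon. With unbounded cycle periods, one outlier in three samples already makes the problem NP-hard under randomized reductions. Smaller programs, sharper noise gains, and outliers in the offline data are not addressed here.

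\begin{thebibliography}{99}

\bibitem{rao} C.~V. Rao, J.~B. Rawlings, and J.~H. Lee. Constrained linear state estimation: a moving horizon approach. \emph{Automatica}, 37(10):1619--1628, 2001.

\bibitem{willems} J.~C. Willems, P. Rapisarda, I. Markovsky, and B.~L.~M. De~Moor. A note on persistency of excitation. \emph{Systems \& Control Letters}, 54(4):325--329, 2005.

\bibitem{wolff} T.~M. Wolff, V.~G. Lopez, and M.~A. M\"uller. Robust data-driven moving horizon estimation for linear discrete-time systems. \emph{IEEE Transactions on Automatic Control}, 69(8):5598--5604, 2024.

\bibitem{yao} J. Yao, Z. Huang, X. Li, and X. Yin. Online outlier-resilient data-driven moving horizon estimation for linear discrete-time systems. arXiv:2611.32279, 2026.

\bibitem{alessandri} A. Alessandri and M. Awawdeh. Moving-horizon estimation with guaranteed robustness for discrete-time linear systems and measurements subject to outliers. \emph{Automatica}, 67:85--93, 2016.

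\bibitem{fawzi} H. Fawzi, P. Tabuada, and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. \emph{IEEE Transactions on Automatic Control}, 59(6):1454--1467, 2014.

\bibitem{chang} Y.~H. Chang, Q. Hu, and C.~J. Tomlin. Secure estimation based Kalman filter for cyber-physical systems against adversarial attacks. arXiv:1512.03853, 2015.

\bibitem{kircher} A. Kircher, L. Bako, E. Blanco, and M. Benallouch. An optimization framework for resilient batch estimation in cyber-physical systems. arXiv:1906.01714, 2019.

\bibitem{mao} Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada. On the computational complexity of the secure state-reconstruction problem. \emph{Automatica}, 136:110083, 2022.

\bibitem{li} Z. Li, M.~U.~B. Niazi, C. Liu, Y. Mo, and K.~H. Johansson. Secure state estimation against sparse attacks on a time-varying set of sensors. \emph{IFAC World Congress}, 2023.

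\bibitem{chen} S. Chen, F. Koehler, A. Moitra, and M. Yau. Kalman filtering with adversarial corruptions. \emph{ACM Symposium on Theory of Computing}, 2022.

\bibitem{vidal} R. Vidal, S. Soatto, Y. Ma, and S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. \emph{IEEE Conference on Decision and Control}, 2003.

\bibitem{ozay} N. Ozay, C. Lagoa, and M. Sznaier. Set membership identification of switched linear systems with known number of subsystems. \emph{Automatica}, 51:180--191, 2015.

\bibitem{arora} S. Arora and R. Ge. New algorithms for learning in presence of errors. \emph{International Colloquium on Automata, Languages and Programming}, 2011.

\bibitem{lasserre} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM Journal on Optimization}, 11(3):796--817, 2001.

\bibitem{park} S.~Y. Park and A. Sahai. Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling. arXiv:1308.6107, 2013.

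\bibitem{odonnell} R. O'Donnell. SOS is not obviously automatizable, even approximately. \emph{Innovations in Theoretical Computer Science}, 2017.

\bibitem{kudria} S. Kudria and J. Luo. Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497, 2026.

\bibitem{barak} B. Barak, J.~A. Kelner, and D. Steurer. Rounding sum-of-squares relaxations. \emph{ACM Symposium on Theory of Computing}, 2014.

\bibitem{toh} \c{S}.~O. Toh\u{a}neanu. On the De Boer--Pellikaan method for computing minimum distance. \emph{Journal of Symbolic Computation}, 45(10):965--974, 2010.

\bibitem{bg} E. Bombieri and W. Gubler. \emph{Heights in Diophantine Geometry}. Cambridge University Press, 2006.

\bibitem{dob} E. Dobrowolski. On a question of Lehmer and the number of irreducible factors of a polynomial. \emph{Acta Arithmetica}, 34:391--401, 1979.

\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

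\bibitem{vv} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47:85--93, 1986.

\bibitem{khot} S. Khot and R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. \emph{IEEE Symposium on Foundations of Computer Science}, 2014.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Properties of positive functionals}

The following inequalities are standard in sum-of-squares analysis (cf.~\cite{barak}). We prove them in the form used below.

\begin{lem}\label{lem:calc}
Let $\Lambda$ satisfy~\eqref{eq:psd}. Both $|\cdot|_\Lambda$ and $\sn{\cdot}$ are seminorms that equal $\|\cdot\|$ on constants, and multiplication by a constant matrix $M$ increases them by at most the factor $\|M\|$. For affine maps $f,f_i,g_i$, we have $\|\Lambda(f)\|\le\sn{f}$ and
\begin{align}
|f_1\otimes\dots\otimes f_m|_\Lambda&\le\prod_i\sn{f_i},\label{eq:holder}\\
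|f_1\otimes\dots\otimes f_m-g_1\otimes\dots\otimes g_m|_\Lambda&\le X^{m-1}\sum_i\sn{f_i-g_i},\label{eq:tele}
\end{align}
where $X$ is any upper bound on all $\sn{f_i}$ and $\sn{g_i}$.
\end{lem}

\begin{proof}
The map $|\cdot|_\Lambda$ comes from a positive semidefinite Hermitian form, and $\|M\|^2\|f\|^2-\|Mf\|^2$ is a sum of squares. This proves the claims about $|\cdot|_\Lambda$.

For~\eqref{eq:holder}, scaling and a limit reduce the claim to showing that the left side is at most one when all $\sn{f_i}\le1$. Put $Q_i=\|f_i\|^2$ and $a_\alpha=\Lambda(Q^\alpha)$ for multi-indices with $|\alpha|=m$. If $\alpha_i,\alpha_j\ge1$ with $i\ne j$, then $Q^{\alpha-e_i-e_j}(Q_i-Q_j)^2$ is a sum of squares. Hence
\[
2a_\alpha\le a_{\alpha+e_i-e_j}+a_{\alpha-e_i+e_j}.
\]
Among the maximizers of $a_\alpha$, one with the largest $\sum_i\alpha_i^2$ must therefore have the form $me_i$. Thus $a_{(1,\dots,1)}\le1$.

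Expanding $(f+g)^{\otimes m}$ and applying~\eqref{eq:holder} gives the triangle inequality for $\sn{\cdot}$. The matrix bound follows from $(Mf)^{\otimes m}=M^{\otimes m}f^{\otimes m}$. Replacing one factor at a time gives~\eqref{eq:tele}. Finally, $\|\Lambda(f)\|\le|f|_\Lambda\le\sn{f}$ by the Cauchy--Schwarz inequality and~\eqref{eq:holder} with $m-1$ factors equal to $1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:nec}}
\label{app:nec}

Let $v\in U_c$ violate Assumption~\ref{as:red}, and let $p\le P$ be the period of $c$. Then $A^pv=\mu v$ with $|\mu|\ge\rho^p$. So $\wt(A^rv)\le2n_o$ for all $r\ge0$, and $\rho^{-k}A^kv$ does not tend to zero. The real or the imaginary part of $v$, call it $v_0$, has both properties.

List the pairs $(t,i)$ with $C_iA^tv_0\ne0$ in lexicographic order, and assign them alternately to sets $\mathcal Z_0$ and $\mathcal Z_1$. Each window contains at most $n_o$ pairs from either set. With zero input, consider $x_0=0$ with outliers $C_iA^tv_0$ on $\mathcal Z_0$, and $x_0=v_0$ with outliers $-C_iA^tv_0$ on $\mathcal Z_1$. The measurements coincide, while the states differ by $A^kv_0$. The error cannot be $o(\rho^k)$ in both cases. \qed

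\section{Proof of Proposition~\ref{prop:key}}
\label{app:key}

We may assume that a dominant eigenvalue exists, since otherwise $\Pi=I$. Write $\eta=|\cO d^{\otimes m}|_\Lambda$. The matrices $\Sym$ and $\cA$ commute, so the Cayley--Hamilton theorem on the range of $\Sym$ gives
\begin{equation}\label{eq:ch}
\ker\cO=\bigcap_{r\ge0}\ker\cG\cA^r .
\end{equation}

\noindent\textbf{Step I: A single cycle.} For $P=1$ and scalar maps, the next lemma is a known fact about linear codes~\cite{toh}.

\begin{lem}\label{lem:span}
Let $J_0,\dots,J_{P-1}$ be finite indexed families of linear maps on a finite-dimensional space $U$, and let $a_r\ge1$ be integers. Suppose that for every nonzero $v\in U$ there is $r$ such that at least $a_r$ members of $J_r$ do not vanish at $v$. Let $\mathcal I$ be the ideal generated by all products of one row from each of $a_r$ distinct members of $J_r$, over all $r$. Then $\mathcal I$ contains every homogeneous polynomial on $U$ of degree $s=1+\sum_r(a_r-1)$.
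\end{lem}

\begin{proof}
We use induction on $s$. The rows of all the maps span the dual of $U$. So it suffices to show that $\ell f\in\mathcal I$ when $\ell$ is a row of a member of some $J_r$ and $f$ is homogeneous of degree $s-1$. If $a_r=1$, then $\ell\in\mathcal I$; this also covers $s=1$. Otherwise, delete that member from $J_r$ and lower $a_r$ by one. The hypothesis still holds, so $f$ lies in the ideal of the smaller instance. Each generator of that ideal, multiplied by $\ell$, lies in $\mathcal I$.
\end{proof}

Let $c$ be dominant. Apply the lemma to $U_c$, with $a_r=2n_o+1$ and with $J_r$ consisting of the maps $G_jA^r$, $j\in\Z_{[0,L-1]}\times\Z_{[1,q]}$. Then $s=m$. Since $A^r$ is injective on $U_c$, the entries of $(A^rv)^{\otimes(m-2n_o-1)}$ span all forms of that degree on $U_c$. By~\eqref{eq:ch}, the entries of $\cO v^{\otimes m}$ therefore span all forms of degree $m$ on $U_c$. So there is a matrix $K_c$ with
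\begin{equation}\label{eq:Kc}
v^{\otimes m}=K_c\cO v^{\otimes m}\qquad\text{for all }v\in U_c .
\end{equation}

\noindent\textbf{Step II: Separating the modes.} Let $\Gamma$ be the multiplicative group generated by the nonzero eigenvalues. Its roots of unity form a finite subgroup, of order $\tau$ say, and the quotient is free abelian of finite rank. We can thus choose a homomorphism $\phi$ from $\Gamma$ to a Euclidean space such that
\begin{equation}\label{eq:phi}
\begin{gathered}
\phi(\alpha)=0\ \text{ exactly when $\alpha$ is a root of unity},\\
\|\phi(\lambda)-\phi(\lambda')\|\ge1\ \text{ for eigenvalues in different cycles}.
\end{gathered}
\end{equation}
For each cycle $c$, dominant or not, pick $\lambda_c\in c$ and let $\Pi_c$ be the spectral projector of $c$. Let $\cN$ be the nilpotent matrix that equals $\log(A/\lambda)$ on the generalized eigenspace of each $\lambda\ne0$, and zero on that of $0$. For $\omega=(c,b)$ with $b\in\Z_{[0,n-1]}$, put
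\[
M_\omega=\cN^b\Pi_c/b!,\qquad s_\omega=\sn{M_\omega d},
\]
and put $s_{(c,n)}=0$. We identify $\omega$ with the point $(\phi(\lambda_c),b)$. Distinct points are at distance at least one. For all integers $t\ge n$,
\[
A^{\tau t}=\sum_{\omega=(c,b)}\lambda_c^{\tau t}(\tau t)^bM_\omega .
\]
Take the $m$-th Kronecker power. By~\eqref{eq:phi}, $\prod_i\lambda_{c_i}^\tau=\lambda_c^{m\tau}$ holds exactly when $\sum_i\phi(\lambda_{c_i})=m\phi(\lambda_c)$. Hence the coefficient of $\lambda_c^{m\tau t}(\tau t)^{mb}$ in $\cA^{\tau t}$ is
\[
\cM_\omega=\sum_{\omega_1+\dots+\omega_m=m\omega}M_{\omega_1}\otimes\dots\otimes M_{\omega_m}.
\]
The sequences $\mu^tt^b$ with distinct pairs $(\mu,b)$, $\mu\ne0$, are linearly independent. So $\cM_\omega$ is a linear combination of powers of $\cA$, and by~\eqref{eq:ch} it preserves $\ker\cO$. It follows that $\cO\cM_\omega=\cO\cM_\omega\cO^\dagger\cO$, and
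\begin{equation}\label{eq:filter}
|\cO\cM_\omega d^{\otimes m}|_\Lambda\le\|\cO\|\,\|\cM_\omega\|\,\|\cO^\dagger\|\,\eta .
\end{equation}

\noindent\textbf{Step III: One inequality per mode.} Let $\omega=(c,b)$ with $c$ dominant. The stack $Z_c$ of $\cN$ and $I-\Pi_c$ has kernel $U_c$. Put $v=M_\omega d$, and let $v'=(I-Z_c^\dagger Z_c)v$ be its orthogonal projection onto $U_c$. Since $\Pi_cv=v$ and $\cN v=(b+1)M_{(c,b+1)}d$, where $M_{(c,n)}=0$, we have
\[
\sn{v'}\le s_\omega,\qquad\sn{v-v'}\le n\|Z_c^\dagger\|s_{(c,b+1)}.
\]
Set $X_1=v^{\otimes m}-v'^{\otimes m}$ and $X_2=\cM_\omega d^{\otimes m}-v^{\otimes m}$. Let $\pi_\omega$ be the largest product $s_{\omega_1}\cdots s_{\omega_m}$ over nonconstant tuples with sum $m\omega$, or zero if there is no such tuple. By~\eqref{eq:tele} and~\eqref{eq:holder},
\[
|X_1|_\Lambda\le mn\|Z_c^\dagger\|s_{(c,b+1)}s_\omega^{m-1},\qquad|X_2|_\Lambda\le n^{2m}\pi_\omega .
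\]
Applying~\eqref{eq:Kc} to $v'$ gives
\[
v^{\otimes m}=X_1+K_c\cO\bigl(\cM_\omega d^{\otimes m}-X_1-X_2\bigr).
\]
Together with~\eqref{eq:filter}, this yields a constant $\kappa_1\ge1$, independent of $\Lambda$ and $z_0$, such that for every dominant $\omega$,
\begin{equation}\label{eq:mode}
s_\omega^m\le\kappa_1\bigl(\eta+s_{(c,b+1)}s_\omega^{m-1}+\pi_\omega\bigr).
\end{equation}

\noindent\textbf{Step IV: A weighted maximum.} For $\theta\ge0$, define
\[
W_\omega=(4\kappa_1)^{\|\omega\|^2}\bigl(|\lambda_c|/\rho\bigr)^\theta .
\]
Clearly $W_{(c,b+1)}\ge4\kappa_1W_{(c,b)}$. A nonconstant tuple with sum $m\omega$ satisfies $\prod_i|\lambda_{c_i}|=|\lambda_c|^m$ and
\[
\sum_i\|\omega_i\|^2-m\|\omega\|^2=\sum_i\|\omega_i-\omega\|^2\ge1 .
\]
Hence $\prod_iW_{\omega_i}\ge4\kappa_1W_\omega^m$.

Now let $\omega=(c,b)$ maximize $W_\omega s_\omega$ over all modes. The two weight inequalities give
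\begin{equation}\label{eq:absorb}
s_{(c,b+1)}\le\frac{s_\omega}{4\kappa_1},\qquad\pi_\omega\le\frac{s_\omega^m}{4\kappa_1}.
\end{equation}
Moreover, $I-\Pi$ is the sum of the dominant $\Pi_{c'}$, and $W_{(c',0)}\ge1$ for these cycles. So $\sn{(I-\Pi)d}\le nW_\omega s_\omega$.

If $c$ is dominant, then~\eqref{eq:mode} and~\eqref{eq:absorb} give $s_\omega^m\le2\kappa_1\eta$. Otherwise, let $\rho_0<\rho$ be the largest modulus of a non-dominant eigenvalue, and let $\Omega=\max_{\omega'}\|\omega'\|^2$. Then
\begin{equation}\label{eq:theta}
nW_\omega s_\omega\le n(4\kappa_1)^\Omega(\rho_0/\rho)^\theta\max_{\omega'}\|M_{\omega'}\|\,\sn{d}.
\end{equation}
Choose $\theta$, independently of $\Lambda$ and $z_0$, so that the coefficient of $\sn{d}$ is at most $\delta$. If all cycles are dominant, take $\theta=0$. In both cases,~\eqref{eq:key} holds with $\kappa(\delta)=n(2\kappa_1)^{1/m}\max_{\omega'}W_{\omega'}$. \qed

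\section{Proof of Theorem~\ref{thm:stab}}
\label{app:stab}

Put $d=z-x_l$ and $e=\|x_l-\bar x_l\|$.

\noindent\textbf{Step I: Feasibility.} Every $S\in\mathcal S$ contains a clean index, so $\psi_S(x_l)\ge0$. Evaluation at $x_l$ is therefore feasible, with cost $e^{2m}$. By the Cauchy--Schwarz inequality and~\eqref{eq:holder}, a feasible $\Lambda$ with cost $J$ satisfies
\begin{equation}\label{eq:mom}
|\Lambda(z^\alpha)|\le\bigl(1+\|\bar x_l\|+J^{1/(2m)}\bigr)^{2m},\qquad|\alpha|\le2m .
\end{equation}
So the sublevel sets are compact, and a minimizer exists. For admissible $\Lambda$, we have $\sn{z-\bar x_l}\le e+\varepsilon$, and hence
\begin{equation}\label{eq:Delta}
\Delta:=\sn{d}\le2e+\varepsilon .
\end{equation}

\noindent\textbf{Step II: Removing the outliers.} Let $\kappa_2$ be one plus the largest norm among the $G_j$ and $A^0,\dots,A^T$. Put $X=\kappa_2(\Delta+\varepsilon)$ and $Y=\varepsilon+\nu\Delta$. Since $\nu\le1$,~\eqref{eq:acc} gives, for clean $j$,
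\[
\sn{\sigma_j}\le X,\qquad\sn{\sigma_j+G_jd}\le Y .
\]
Each block of $\cO d^{\otimes m}$ is the Kronecker product of $2n_o+1$ factors $G_jd$, with distinct indices from one window, and $m-2n_o-1$ factors $A^rd$. By~\eqref{eq:hor}, this window lies in the horizon. By Assumption~\ref{as:out}, the indices include a set $S\in\mathcal S$ of clean ones. Up to the order of its entries, the block is thus $(\bigotimes_{j\in S}G_jd)\otimes f$. Here $f$ is a Kronecker product of $m-n_o-1$ real affine maps, each with seminorm at most $X$.

Sum~\eqref{eq:loc} over the entries of $f$, and use~\eqref{eq:holder} with one factor equal to $1$:
\[
\Bigl|\Bigl(\bigotimes_{j\in S}\sigma_j\Bigr)\otimes f\Bigr|_\Lambda^2
\le\varepsilon^2\sum_{j\in S}\Bigl|\Bigl(\bigotimes_{j'\in S\setminus\{j\}}\sigma_{j'}\Bigr)\otimes f\Bigr|_\Lambda^2
\le(n_o+1)\varepsilon^2X^{2m-2}.
\]
Replacing each $\sigma_j$ by $-G_jd$ through~\eqref{eq:tele} bounds the block by $2(n_o+1)YX^{m-1}$. Summing over the blocks gives
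\[
|\cO d^{\otimes m}|_\Lambda\le\kappa_3Y(\Delta+\varepsilon)^{m-1},\qquad
\kappa_3=2(n_o+1)N\binom{Lq}{2n_o+1}\kappa_2^{m-1}.
\]

\noindent\textbf{Step III: Contraction.} Take $\delta=\rho^T/(32\kappa_2)$ and $\kappa_4=\kappa_3\kappa(\delta)^m\delta^{1-m}$. Apply Proposition~\ref{prop:key} and the inequality $a^{1/m}b^{1-1/m}\le a+b$, with $a=\kappa_4Y$ and $b=\delta(\Delta+\varepsilon)$:
\begin{equation}\label{eq:dom}
\sn{(I-\Pi)d}\le2\delta\Delta+(1+\kappa_4)Y .
\end{equation}
Put $\kappa_5=1+\kappa_2(1+\kappa_4)$ and $\gamma=16\kappa_5\rho^{-T}$. By~\eqref{eq:acc},~\eqref{eq:hor}, and $\nu\le1/\gamma$,
\begin{align*}
\|\bar x_k-x_k\|&\le Y+\|A^T\Pi\|\Delta+\kappa_2\sn{(I-\Pi)d}\\
&\le\bigl(\tfrac18+\tfrac1{16}\bigr)\rho^T\Delta+\kappa_5Y
\le\tfrac14\rho^T\Delta+\kappa_5\varepsilon .
\end{align*}
Now~\eqref{eq:Delta} gives~\eqref{eq:step}. If $\Pi=0$, then~\eqref{eq:dom} gives $\Delta\le\Delta/8+\kappa_5\varepsilon$. Hence $\Delta\le2\kappa_5\varepsilon$ and $\|\bar x_k-x_k\|\le\gamma\varepsilon$. \qed

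\section{Proof of Theorem~\ref{thm:poly}}
\label{app:poly}

In Steps I--III, $\poly$ denotes a polynomial in $\beta$ that depends only on $n_o$ and $P$. All matrices in Appendix~\ref{app:key} have polynomial dimensions. We show that $\log\kappa_1$ and $\Omega$ can be bounded polynomially.

\noindent\textbf{Step I: The constant $\kappa_1$.} Call a matrix \emph{moderate} if its entries lie in one number field of degree at most $n$, all their conjugates have modulus at most $2^\poly$, and they become algebraic integers after multiplication by a common positive integer at most $2^\poly$. Minors of moderate matrices are moderate. So is the reciprocal of a nonzero moderate number, because the conjugates of a nonzero algebraic integer multiply to a nonzero integer. The product of the nonzero singular values of a matrix of rank $r$ is at least the modulus of any $r\times r$ minor. A moderate matrix $Z$ therefore satisfies $\|Z\|,\|Z^\dagger\|\le2^\poly$.

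The rational matrix $\cO$ and each eigenvalue $\lambda$ are moderate. Write the characteristic polynomial as $(s-\lambda)^a\chi_\lambda(s)$ with $\chi_\lambda(\lambda)\ne0$. The spectral projector of $\lambda$ is $\Pi_\lambda=\chi_\lambda(A)t_\lambda(A)$, where $t_\lambda$ is the Taylor polynomial of $1/\chi_\lambda$ at $\lambda$ of degree $a-1$. So $\Pi_\lambda$ is moderate. Consider
\[
\Pi_c=\sum_{\lambda\in c}\Pi_\lambda,\qquad
\cN=\sum_{\lambda\ne0}\sum_{i=1}^{n-1}\frac{(-1)^{i+1}}{i}(A/\lambda-I)^i\,\Pi_\lambda .
\]
These sums obey the required bounds on conjugates and denominators. A Galois automorphism fixing $\lambda_c$ permutes $c$, so $\Pi_c$ has entries in $\mathbb Q(\lambda_c)$. Every Galois automorphism fixes $\cN$, so $\cN$ is rational. Thus $\Pi_c$, $\cN$, $M_\omega$, and $Z_c$ are moderate, and $\|\cM_\omega\|\le2^\poly$.

By Cramer's rule, $U_c=\ker Z_c$ has a moderate basis matrix $V_c$. The range of $V=\Sym\,V_c^{\otimes m}$ is the span of the tensors $v^{\otimes m}$, $v\in U_c$. By~\eqref{eq:Kc}, $\cO$ is injective on it when $c$ is dominant. We may therefore take $K_c=V(\cO V)^\dagger$, which has norm at most $2^\poly$. This bounds every norm that enters $\kappa_1$, so $\kappa_1\le2^\poly$.

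\noindent\textbf{Step II: The embedding $\phi$.} An arbitrary choice in~\eqref{eq:phi} could make $\Omega$ exponentially large. We construct $\phi$ from the absolute values of the splitting field $\mathbb K$ of the characteristic polynomial. For a place $v$ of $\mathbb K$, let $|\cdot|_v$ extend the usual or a $p$-adic absolute value of $\mathbb Q$, and put $a_v=[\mathbb K_v:\mathbb Q_v]/[\mathbb K:\mathbb Q]$. The weights above each place of $\mathbb Q$ sum to one. The absolute logarithmic height of $\alpha\in\mathbb K\setminus\{0\}$ satisfies~\cite[Chapter~1]{bg}
\begin{equation}\label{eq:ht}
\sum_va_v\bigl|\log|\alpha|_v\bigr|=2\hgt(\alpha),\qquad
\bigl|\log|\alpha|_v\bigr|\le\deg(\alpha)\hgt(\alpha).
\end{equation}
Roots of unity have height zero. For any other $\alpha$, Dobrowolski's theorem~\cite{dob} implies $\hgt(\alpha)\ge c_0/\deg(\alpha)^2$, with an absolute constant $c_0>0$.

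Remove the zero roots from the characteristic polynomial and clear denominators. The resulting integer coefficients have polynomial length, so $\hgt(\lambda)\le\poly$ for all its roots. Let $\mathcal V$ consist of the archimedean places and the places above the primes dividing its leading or constant coefficient. Then $\sum_{v\in\mathcal V}a_v\le\poly$, and $|\alpha|_v=1$ for $\alpha\in\Gamma$ and $v\notin\mathcal V$. Define
\[
\phi_0(\alpha)=\bigl(\sqrt{a_v}\,\log|\alpha|_v\bigr)_{v\in\mathcal V}.
\]
This homomorphism vanishes exactly on the roots of unity in $\Gamma$. By~\eqref{eq:ht}, $\|\phi_0(\lambda)\|^2\le2n\hgt(\lambda)^2\le\poly$. If $\lambda$ and $\lambda'$ lie in different cycles, then $\alpha=\lambda/\lambda'$ has degree at most $n^2$ and is not a root of unity. The Cauchy--Schwarz inequality gives
\[
\|\phi_0(\alpha)\|^2\ge\frac{4\hgt(\alpha)^2}{\sum_{v\in\mathcal V}a_v}\ge\frac1\poly .
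\]
A polynomial multiple of $\phi_0$ thus satisfies~\eqref{eq:phi} with $\Omega\le\poly$.

\noindent\textbf{Step III: The gain.} We have $\kappa_2,\kappa_3,1/\delta\le2^\poly$. Condition~\eqref{eq:hor} gives $(\rho_0/\rho)^T\le1/8$, so some $\theta\le\poly$ suffices in~\eqref{eq:theta}. Hence every $W_\omega$, and then $\kappa(\delta)$, $\kappa_4$, $\kappa_5$, and $\gamma$, is at most $2^\poly$. This proves~(i).

\noindent\textbf{Step IV: Solving the program.} Now let $\poly$ also depend on the length of the numbers in~(ii). Regard $\Lambda$ as the vector of its values on nonconstant monomials. Clean residuals have norm at most $\varepsilon/2$ at $x_l$. So there is a cube near $x_l$, with rational vertices of polynomial length, on which they have norm at most $\varepsilon$. Every $\psi_S$ is nonnegative on this cube.

Let $\Lambda_0$ be averaging over the cube. Discard the constraints with $\psi_S\equiv0$. At $\Lambda_0$, all remaining constraint matrices are positive definite and rational of polynomial length. Their eigenvalues are therefore at least $2^{-\poly}$, and the feasible set contains a ball of radius $2^{-\poly}$ about $\Lambda_0$. The cost on this ball is at most $2^\poly$.

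Let $J^*\le(R+\|\bar x_l\|)^{2m}$ be the minimum cost. Shrinking the ball toward a minimizer shows that every sublevel set at a level $J\ge J^*+\varepsilon^{2m}/2$ contains a ball of radius $2^{-\poly}$. Its outer radius is bounded through~\eqref{eq:mom}. Gaussian elimination provides an exact polynomial-time separation oracle for rational matrix inequalities. Given such an oracle and such radius bounds, the ellipsoid method finds a point of the set in polynomial time~\cite[Theorem~3.2.1]{gls}. Bisection on $J$ then yields an admissible $\Lambda$. \qed

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

By~\cite{vv} and the parsimonious reduction to 3-CNF, $\mathrm{NP}=\mathrm{RP}$ follows if one can find in polynomial time the satisfying assignment of every 3-CNF formula that has exactly one. Take such a formula, with at least four variables. We linearize it so that sparse solutions are superpositions of satisfying assignments, an idea related to~\cite{khot}.

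\noindent\textbf{Step I: A linear space.} For each set $I$ of four variables, introduce a real vector $\xi_I$ indexed by $\{0,1\}^I$, viewed as a signed measure. Impose two kinds of linear equations:
\begin{enumerate}
\item[(a)] $\xi_I(\alpha)=0$ if $\alpha$ violates a clause whose variables lie in $I$;
\item[(b)] for all $I$ and $J$, the measures $\xi_I$ and $\xi_J$ have the same total mass and the same marginal on $I\cap J$.
\end{enumerate}
Let $\mathcal X$ be the space of solutions of total mass zero. We claim that every nonzero $\xi\in\mathcal X$ has a block $\xi_I$ with at least three nonzero entries.

Suppose not. Some block is then $a(\delta_\alpha-\delta_{\alpha'})$, where $a\ne0$, $\alpha\ne\alpha'$, and $\delta_\alpha$ is a point mass. After a possible exchange of $\alpha$ and $\alpha'$, there is a variable $i$ whose marginal is $a(\delta_1-\delta_0)$. Every block $\xi_J$ with $i\in J$ has this marginal and at most two nonzero entries. Hence $\xi_J=a(\delta_{\alpha^J}-\delta_{\alpha'^J})$ with $\alpha^J_i=1$ and $\alpha'^J_i=0$.

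For $j\in J$, the marginal on $\{i,j\}$ determines $\alpha^J_j$ and $\alpha'^J_j$. By~(b), the $\alpha^J$ and $\alpha'^J$ are thus restrictions of two distinct global assignments. The variables of any clause, together with $i$, lie in some $J$. By~(a), both assignments satisfy the formula. This contradicts uniqueness and proves the claim.

The satisfying assignment gives a solution $\xi^*$ of mass one in which every block is a point mass. Use Gaussian elimination to compute some solution $\xi^0$ of mass one, and a set of entries of $\xi$ that serve as coordinates on $\mathcal X$. Then $v^*=\xi^0-\xi^*\in\mathcal X$. If $\mathcal X=\{0\}$, we have already found $\xi^*$, so assume otherwise.

\noindent\textbf{Step II: The system.} For each $I$ and each triple of distinct entries of $\xi_I$, list the three corresponding coordinate functionals, followed by two zero functionals. Concatenate these lists into $\ell_0,\dots,\ell_{p-1}$, and read indices modulo $p$. The length $p$ is polynomial in the size of the formula. On the state space $\mathcal X^p$, define
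\[
A(v_0,\dots,v_{p-1})=(v_{p-1},v_0,\dots,v_{p-2}),\qquad
C(v_0,\dots,v_{p-1})=\bigl(\ell_r(v_r)\bigr)_{r=0}^{p-1}.
\]
The matrix $A$ is a permutation matrix whose eigenvalues form one cycle of period $P=p$. If $v_r\ne0$, then component $r+t$ of the output at time $t$ is $\ell_{r+t}(v_r)$. By Step~I, it is nonzero at three consecutive times, the first of which can be taken in $\Z_{[0,p-1]}$. For complex states, apply this to the real or imaginary part. So Assumption~\ref{as:red} holds.

\noindent\textbf{Step III: The measurements.} Supply the algorithm with $\tilde y_t=\ell_t(\xi^0)e_{t\bmod p}$, where $e_r$ is a unit coordinate vector. These are the outputs from $x_0=(v^*,0,\dots,0)$ plus the outliers $\ell_t(\xi^*)e_{t\bmod p}$. Each triple contains at most one outlier, and the zero functionals separate different triples. Hence Assumption~\ref{as:out} holds with $L=3$ and $n_o=1$. All binary lengths are polynomial.

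An estimate of $x_k$ with error below $1/2$ gives one of $x_0$, since $A$ is a permutation. Each coordinate of $v^*$ is a known entry of $\xi^0$ minus $0$ or $1$, so rounding determines $v^*$. This yields $\xi^*$ and the satisfying assignment in polynomial time. \qed

\end{document}
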